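# Optimal Approximation Rates for Set Twister with Linear and Arbitrary Read-outs

Claude

*Autonomous unpublished manuscript*

## Abstract

Many functions of a set are built from interactions among $k$ of its elements. Set Twister (Zhou, Rao and Ribeiro, 2021) models them in linear time with $R$ channels, each a form of degree $k$ in $M$ pooled features. Its main guarantee is convergence in mean as $M\to\infty$, with no rate. We determine the optimal error, jointly in $M$ and $R$, for kernels of Hölder smoothness $s$ and elements of dimension $d$. With a linear read-out, the uniform error has order $(MR^{1/k}+(MR)^{1/(k-1)})^{-s/d}$. For long inputs we also find the exact order of the error in mean, including its dependence on the input length. Our principal result allows the read-out to be an arbitrary function. The uniform error on long inputs then has order $(MR)^{-s/d}$ for $k=2$ and $(R+MR^{1/k})^{-s/d}$ for $k\ge3$. The lower bounds lose no logarithmic factors and put no bound on the weights.

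## 1 Introduction

This paper asks how large a permutation-invariant network must be to capture interactions among $k$ elements of its input. DeepSets (Zaheer et al., 2017) pools features of single elements and leaves all interactions to a read-out $\rho$. Janossy pooling (Murphy et al., 2019) sums a kernel over all $k$-tuples, which takes $n^k$ evaluations on an input of length $n$. Set Twister (Zhou, Rao and Ribeiro, 2021) multiplies pooled features before applying $\rho$, and so produces $k$-ary terms at a cost linear in $n$.

Theorem 1 of Zhou et al. says that these products converge in mean to any $k$-ary function with a Riemann integrable kernel as the number $M$ of features grows. It gives no bound for finite $M$, no uniform bound, and no account of the output dimension. Zhou et al. also suggest that $\rho$ can repair the truncation error. To decide how much it can repair, one needs a lower bound that holds for every $\rho$. A direct parameter count cannot give this, since $\rho$ has arbitrarily many parameters. A count of latent dimensions cannot give it either, since a single channel suffices when $M$ is large.

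**Contributions.** We replace the limit by matching upper and lower bounds in three settings: uniform error with a linear read-out, error in mean with a linear read-out, and uniform error with an arbitrary read-out. The last two are sharp once $n$ exceeds a polynomial in the size of the encoder. The main tool is a general theorem that forces collisions in any polynomially parametrized encoder with few parameters and few outputs.

## 2 The Set Twister Architecture

Fix integers $k\ge2$ and $d\ge1$ and a real $s>0$. Constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $k,d,s$. Let $\Omega=[0,1]^d$ and $[N]=\{1,\dots,N\}$. An input $h\in\Omega^n$ has empirical measure $\mu_h=\frac1n\sum_i\delta_{h_i}$. For a signed measure $\mu$, write $\mu(\phi)=\int\phi\,d\mu$, and let $\|\mu\|$ be the total mass of $|\mu|$.

**Definition 1 ($k$-ary functions).** A kernel $f:\Omega^k\to\mathbb R$ defines $\bar f(\mu)=\mu^{\otimes k}(f)$ and
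$$\bar f(h)=\bar f(\mu_h)=n^{-k}\sum_{i_1,\dots,i_k\in[n]}f(h_{i_1},\dots,h_{i_k}).$$

**Definition 2 (Set Twister).** An encoder with $M\ge k$ features and $R\ge1$ channels is a map $G=(G_1,\dots,G_R)$ with
$$G_r(h)=p_r\big(\mu_h(\phi^r)\big),$$
where $\phi^r:\Omega\to\mathbb R^M$ is continuous and $p_r$ is a homogeneous polynomial of degree $k$. The class $\mathcal T^{\rm lin}_{M,R}$ consists of the sums $\sum_rG_r$. The class $\mathcal T^{\rm any}_{M,R}$ consists of the maps $\rho\circ G$, where $\rho:\mathbb R^R\to\mathbb R$ is any function.

This is the architecture of Zhou et al., written one coordinate at a time. Their $d_{\rm rep}$ is $R$, and their vectors $\boldsymbol\alpha_{u_1,\dots,u_k}$ list the coefficients of the $p_r$. The weights of a linear read-out can be absorbed in the $p_r$. They pool by sums rather than means, which multiplies targets, encoders and errors by exactly $n^k$.

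Write $s=s_0+\beta$ with $s_0$ an integer and $0<\beta\le1$. Let $\mathcal B^s_j$ be the set of functions on $\Omega^j$ whose partial derivatives of order at most $s_0$ are bounded by $1$, and whose derivatives of order $s_0$ are $\beta$-Hölder with constant $1$.

**Definition 3 (Optimal errors).** For $\bullet\in\{{\rm lin},{\rm any}\}$, let
$$E^\bullet_\infty=\sup_{f\in\mathcal B^s_k}\ \inf_{g\in\mathcal T^\bullet_{M,R}}\ \sup_{h\in\Omega^n}|\bar f(h)-g(h)|.$$
Define $E^\bullet_2$ in the same way with the norm of $L^2(\Omega^n)$. Both depend on $M$, $R$ and $n$.

**Computational complexity:** The encoder pools $MR$ scalar features, has $R\binom{M+k-1}{k}\asymp RM^k$ twist coefficients, and passes $R$ numbers to the read-out. Each of these quantities contributes one term to the rates below.

## 3 Analysis of Set Twister

Theorem 1 is the main result. Theorem 2 and Lemmas 1 and 2 are the tools behind its lower bounds. All proofs are in the Supplementary Material. For $2\le j\le k$, put
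$$N_j=MR^{1/j}+(MR)^{1/(j-1)}.$$

**Theorem 1.** *There is a constant $C_k$ such that the following hold for all $M\ge k$, $R\ge1$ and $n\ge k$.*

*(a) With a linear read-out,*
$$E^{\rm lin}_\infty\asymp N_k^{-s/d}.$$

*(b) If $n\ge(MR)^{k-2}$, then*
$$E^{\rm lin}_2\asymp\sum_{j=2}^kn^{-j/2}N_j^{-s/d}.$$
*The upper bound, and the lower bound $E_2^{\rm lin}\gtrsim n^{-k/2}N_k^{-s/d}$, hold for every $n\ge k$.*

*(c) If $n\ge C_k(MR)^2$, then*
$$E^{\rm any}_\infty\asymp(R+N_k)^{-s/d}\asymp\begin{cases}(MR)^{-s/d},&k=2,\\[2pt](R+MR^{1/k})^{-s/d},&k\ge3.\end{cases}$$

*For each kernel, each upper bound is attained for all $n$ at once by one network with a polynomial read-out.*

Pooled features stay in a compact set that does not depend on $n$. Replacing the features and the read-out by sufficiently accurate MLPs therefore preserves the upper bounds.

The theorem of Zhou et al. uses one channel per output coordinate and no read-out. This is the case $R=1$, where every $N_j$ has order $M$.

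**Corollary 1.** *For $R=1$ and all $n\ge k$,*
$$E^{\rm lin}_\infty\asymp M^{-s/d},\qquad n^{-k/2}M^{-s/d}\lesssim E^{\rm lin}_2\lesssim n^{-1}M^{-s/d}.$$
*The last bound is sharp when $n\ge M^{k-2}$.*

Parts (a) and (c) tell us when the read-out can repair the truncation error on long inputs. For $k=2$ it gains only a constant factor. For $k\ge3$ it gains an unbounded factor exactly when $R/M^{k/(k-1)}$ is unbounded.

They also show how to divide a budget of $W=MR$ pooled features. For $k=2$ every division gives order $W^{-s/d}$. For $k\ge3$ and an arbitrary read-out, both extremes $M=k$ and $R=1$ give $W^{-s/d}$. The intermediate choice $M\asymp W^{(k-1)/(2k-1)}$ gives only $W^{-\frac{k}{2k-1}\cdot\frac sd}$.

The lower bound in (c) comes from the next theorem, which is not specific to Set Twister. Think of $\theta$ as the parameters of an encoder, of $(y,t)$ as its input, and of $\langle\xi_y,t\rangle/N$ as the target.

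**Theorem 2.** *For every $D\ge1$ there is $\varepsilon>0$ with the following property. Let $Y$ be a finite set, and let $P,N,R$ be positive integers with*
$$P+R|Y|\le\tfrac12N|Y|.$$
*For $y\in Y$, let $\Psi_y:\mathbb R^P\times\mathbb R^N\to\mathbb R^R$ be a polynomial map of degree at most $D$. Then there are vectors $\xi_y\in[0,1]^N$ such that for every $\theta\in\mathbb R^P$ there exist $y\in Y$ and $t,t'\in[0,1]^N$ with*
$$\Psi_y(\theta,t)=\Psi_y(\theta,t'),\qquad\langle\xi_y,t-t'\rangle\ge\varepsilon N.$$

The idea is as follows. If the target is nearly constant on the fibres of the encoder, then at some point its gradient is close to the row space of the encoder's Jacobian. This replaces the read-out by $R$ Lagrange multipliers for each $y$. The unknown point costs $N$ more parameters, which would ruin a parameter count. However, such a point exists near every prescribed location. We therefore count pairs consisting of a target and a location, and the extra parameters are matched by extra constraints.

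To apply Theorem 2, we must emulate real weights by inputs of a fixed length. The emulation has to be exact, because $\rho$ may be discontinuous.

**Lemma 1.** *Let $\phi:\Omega\to\mathbb R^L$ be continuous, let $K\ge1$ be an integer, and let $n\ge n_1:=2L(K+2L)$. There is a map $\tilde\phi:\Omega\to\mathbb R^L$ such that, for every probability measure $\mu$ supported on at most $K$ points, some $h\in\Omega^n$ satisfies*
$$\mu_h(\phi)=\mu(\tilde\phi),\qquad\|\mu_h-\mu\|\le2n_1/n.$$

In part (b), the difficulty is that tuples with repeated indices make the Hoeffding components of the network nonlinear in each feature vector. The next lemma recovers a multilinear quantity from them. For $S:\Omega^j\to\mathbb R$, let $\square S(x;x')$ be the mixed difference: the sum of $\pm S(z)$ over the $2^j$ choices $z_i\in\{x_i,x_i'\}$, with one factor $-1$ for each primed choice.

**Lemma 2.** *Let $H(h)=p(\mu_h(\Phi))$ on $\Omega^n$, where $\Phi:\Omega\to\mathbb R^L$ is continuous and $\deg p\le k\le n$. Let $2\le j\le k$, $0<\delta<1$ and $J=(L+1)^{k-2}$. Let $B=\mathbb E\,\nabla^jp(\mu_h(\Phi))$, with $h$ uniform on $\Omega^n$. There are a set $\Omega_0\subset\Omega$ of measure at least $1-\delta$ and a continuous $S:\Omega^j\to\mathbb R$ such that*
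$$\square S(x;x')=n^{-j}B\big[\Phi(x_1)-\Phi(x_1'),\dots,\Phi(x_j)-\Phi(x_j')\big],\tag{1}$$
$$\|S\|_{L^2(\Omega_0^j)}\lesssim\Big(1+\frac J{\delta n}\Big)^{(k-j)/2}n^{-j/2}\|H\|_2.\tag{2}$$

Finally, part (c) needs both long inputs and the uniform norm, while convergence without a rate needs no smoothness.

**Proposition 1.** *(i) If $R\ge2nd+1$, then $E^{\rm any}_\infty=0$.*

*(ii) $E^{\rm any}_2=0$ for all $M\ge k$, $R$ and $n$.*

*(iii) Suppose that $f$, and every function obtained by identifying some of its arguments, is square integrable. Then there are $g_M\in\mathcal T^{\rm lin}_{M,1}$ with $\sup_n\|\bar f-g_M\|_{L^2(\Omega^n)}\to0$.*

## 4 Related Work

**Permutation invariance.** Wagstaff et al. (2022) show that DeepSets needs latent dimension $n$ to be universal when $d=1$. Dym and Gortler (2022) show that $2nd+1$ suffices for every $d$. Syed, Nambiar and Siegel (2026) prove lower bounds on the latent dimension of universal Janossy pooling. Like them, we freeze a few elements to select a test on the others. Their hard targets are general invariant functions, whereas a $k$-ary target has Janossy latent dimension one.

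Siegel et al. (2026) give DeepSets rates for Hölder functions of all $nd$ coordinates in terms of network size. The closest lower bound to Theorem 1(c) is that of Zweig and Bruna (2022). They bound the width that DeepSets needs for a pairwise target, assuming complex analytic features and read-outs. Theorem 1(c) treats every arity, continuous features, a nonlinear twist layer and arbitrary read-outs, and it has a matching upper bound.

**Tensor decomposition.** With a linear read-out, the kernel of Set Twister is a block term decomposition (De Lathauwer, 2008). The case $R=1$ is the Tucker format, for which upper rates are known (Schneider and Uschmajew, 2014; Griebel and Harbrecht, 2019; Bachmayr, Nouy and Schneider, 2021). The case $M=k$ is essentially the canonical format. For that format and mixed smoothness, Bazarkhanov and Temlyakov (2015) prove upper bounds, as well as lower bounds for bounded factors. Malykhin (2022) obtains sharp lower bounds by the sign-counting method of Alon, Frankl and Rödl (1985).

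Part (a) extends these arguments to all $(M,R)$, and we do not claim its two extreme exponents as new. To our knowledge, parts (b) and (c) and Theorem 2 are new.

**Proof techniques.** Counting sign patterns to bound approximation error goes back to Warren (1968). Maiorov (1999) and Geuchen et al. (2024) use it for sums of arbitrary functions of linear maps. The optimization step in Theorem 2 combines the perturbation idea of Ekeland (1974) with the penalty proof of the multiplier rule (McShane, 1973). Lemma 1 is a quantitative relative of the fact that sums of non-flat continua have interior points (Banakh, Jabłońska and Jabłoński, 2019). Part (b) builds on the expansions of von Mises (1947) and Hoeffding (1948).

## 5 Conclusion

We have determined the order of the error of Set Twister on smooth $k$-ary functions, and with it the range in which a nonlinear read-out helps. Two ranges of input length remain open. With an arbitrary read-out, the uniform error vanishes for $n\le(R-1)/(2d)$ and is given by Theorem 1(c) for $n\ge C_k(MR)^2$, but we do not know it in between. For $n<(MR)^{k-2}$, our bounds on the error in mean agree only up to a factor depending on $n$.

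## References

- Alon, N.; Frankl, P.; Rödl, V. 1985. Geometrical realization of set systems and probabilistic communication complexity. *FOCS*.
- Bachmayr, M.; Nouy, A.; Schneider, R. 2021. Approximation by tree tensor networks in high dimensions: Sobolev and compositional functions. arXiv:2112.01474.
- Banakh, T.; Jabłońska, E.; Jabłoński, W. 2019. The continuity of additive and convex functions which are upper bounded on non-flat continua in $\mathbb R^n$. *Topol. Methods Nonlinear Anal.*
- Bazarkhanov, D.; Temlyakov, V. 2015. Nonlinear tensor product approximation of functions. *J. Complexity*. arXiv:1409.1403.
- De Lathauwer, L. 2008. Decompositions of a higher-order tensor in block terms, Part II. *SIAM J. Matrix Anal. Appl.*
- Dym, N.; Gortler, S. J. 2022. Low dimensional invariant embeddings for universal geometric learning. arXiv:2205.02956.
- Ekeland, I. 1974. On the variational principle. *J. Math. Anal. Appl.*
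- Geuchen, P.; Salanevich, P.; Schavemaker, O.; Voigtlaender, F. 2024. On best approximation by multivariate ridge functions with applications to generalized translation networks. arXiv:2412.08453.
- Goldberg, P.; Jerrum, M. 1995. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*.
- Griebel, M.; Harbrecht, H. 2019. Analysis of tensor approximation schemes for continuous functions. arXiv:1903.04234.
- Hoeffding, W. 1948. A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.*
- Maiorov, V. 1999. On best approximation by ridge functions. *J. Approx. Theory*.
- Malykhin, Yu. 2022. Matrix and tensor rigidity and $L_p$-approximation. *J. Complexity*.
- McShane, E. J. 1973. The Lagrange multiplier rule. *Amer. Math. Monthly*.
- Murphy, R.; Srinivasan, B.; Rao, V.; Ribeiro, B. 2019. Janossy pooling. *ICLR*.
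- Schneider, R.; Uschmajew, A. 2014. Approximation rates for the hierarchical tensor format in periodic Sobolev spaces. *J. Complexity*.
- Siegel, J. W.; Hordan, S.; Lawrence, H.; Syed, A.; Dym, N. 2026. Quantitative approximation rates for group equivariant learning. arXiv:2602.20370.
- Syed, A.; Nambiar, A.; Siegel, J. W. 2026. Embedding dimension lower bounds for universality of Deep Sets and Janossy pooling. arXiv:2605.08377.
- Timan, A. F. 1963. *Theory of Approximation of Functions of a Real Variable*. Pergamon.
- von Mises, R. 1947. On the asymptotic distribution of differentiable statistical functions. *Ann. Math. Statist.*
- Wagstaff, E.; Fuchs, F.; Engelcke, M.; Osborne, M.; Posner, I. 2022. Universal approximation of functions on sets. *JMLR*.
- Warren, H. E. 1968. Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.*
- Zaheer, M.; et al. 2017. Deep Sets. *NeurIPS*.
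- Zhou, Y.; Rao, V.; Ribeiro, B. 2021. Set Twister for single-hop node classification. arXiv:2112.09752.
- Zweig, A.; Bruna, J. 2022. Exponential separations in symmetric neural networks. arXiv:2206.01266.

# Supplementary Material

## A Proof of results

We begin with two classical theorems.

**Theorem 3 (Jackson's theorem on a cube; see Timan, 1963, Chapter 5).** *For an integer $N\ge1$, let $V_N$ be the space of polynomials on $\Omega$ of degree less than $\lfloor N^{1/d}\rfloor$ in each coordinate, so that $\dim V_N\le N$. For $j\le k$, every $u\in\mathcal B^s_j$ is at uniform distance $\lesssim N^{-s/d}$ from $V_N^{\otimes j}$.*

**Theorem 4 (Warren, 1968; in this form, Goldberg and Jerrum, 1995).** *A list of $m$ polynomials of degree at most $D$ in $P\le m$ real variables takes at most $(8eDm/P)^P$ sign vectors in $\{-,0,+\}^m$.*

We use Theorem 4 through the following consequence.

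**Lemma 3.** *Let $D\ge1$ be an integer, $q=2^9(30D)^6$, and $A=\{(2c-1)/(2q):c\in[q]\}$. Let $\Theta:\mathbb R^P\to\mathbb R^m$ be a polynomial map of degree at most $D$, with $1\le P\le3m/4$. Then there is $w\in A^m$ such that, for every $\theta$, more than $m/8$ indices $i$ satisfy $|\Theta_i(\theta)-w_i|\ge1/(2q)$.*

*Proof.* Consider the $mq$ polynomials $\Theta_i-c/q$, for $i\in[m]$ and $c\in[q]$. The bound $(8eDmq/P)^P$ increases with $P$ in our range, so they take at most $(30Dq)^{3m/4}$ sign vectors. If $w_i\in A$ and $|\Theta_i(\theta)-w_i|<1/(2q)$, then the sign vector at $\theta$ determines $w_i$.

Suppose the lemma fails. Then every $w\in A^m$ is determined by a sign vector, a set of at most $m/8$ exceptional indices, and its values on that set. Hence
$$q^m\le(30Dq)^{3m/4}\,2^m\,q^{m/8}.$$
This gives $q\le2^8(30D)^6$, a contradiction. ∎

### A.1 Proof of Theorem 2

Take $q$ and $A$ from Lemma 3, and put $\varepsilon=1/(64q^2)$. Introduce variables $t_y\in\mathbb R^N$ and $\lambda_y\in\mathbb R^R$ for each $y\in Y$. Define
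$$\Theta\big(\theta,(t_y,\lambda_y)_{y}\big)=\big(t_y,\ \partial_t\Psi_y(\theta,t_y)^{\mathsf T}\lambda_y\big)_{y\in Y},$$
where $\partial_t\Psi_y$ is the $R\times N$ Jacobian in $t$. This map has degree at most $D$. It has $m=2N|Y|$ outputs and $P+(N+R)|Y|\le3m/4$ variables. Let $w=(t^0_y,\xi_y)_{y\in Y}\in A^m$ be given by Lemma 3.

Suppose the conclusion fails for these $\xi_y$ and some $\theta$. Fix $y$, and omit $y$ and $\theta$ from the notation. Then
$$t\in[0,1]^N,\quad\Psi(t)=\Psi(t^0)\quad\Longrightarrow\quad\langle\xi,t-t^0\rangle<\varepsilon N.\tag{3}$$
For $\kappa>0$, let $t^\kappa$ maximize
$$F_\kappa(t)=\langle\xi,t-t^0\rangle-\tfrac12|t-t^0|^2-\tfrac\kappa2|\Psi(t)-\Psi(t^0)|^2$$
over $[0,1]^N$, where the norms are Euclidean. Since $F_\kappa(t^\kappa)\ge F_\kappa(t^0)=0$, we have $\kappa|\Psi(t^\kappa)-\Psi(t^0)|^2\le2N$. By compactness, $t^\kappa$ converges along a sequence $\kappa\to\infty$, and the limit satisfies the hypothesis of (3).

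We can therefore fix $\kappa$ so that $t=t^\kappa$ satisfies $\langle\xi,t-t^0\rangle<\varepsilon N$. Now $F_\kappa(t)\ge0$ gives $|t-t^0|^2<2\varepsilon N$. Thus at most $8q^2\varepsilon N=N/8$ indices $a$ satisfy $|t_a-t^0_a|\ge1/(2q)$.

For every other index, $t_a$ lies in $(0,1)$, because $t^0_a\in A$. Hence $\partial_aF_\kappa(t)=0$. With $\lambda=\kappa(\Psi(t)-\Psi(t^0))$, this gives
$$\big|(\partial_t\Psi(t)^{\mathsf T}\lambda)_a-\xi_a\big|=|t_a-t^0_a|<\frac1{2q}.$$

Choose $(t_y,\lambda_y)$ in this way for every $y$. The resulting value of $\Theta$ differs from $w$ by at least $1/(2q)$ in at most $2|Y|N/8=m/8$ coordinates. This contradicts the choice of $w$. ∎

### A.2 Proof of Lemma 1

Subtracting a constant from $\phi$, and later adding it to $\tilde\phi$, we may assume $\phi(0)=0$. Let $\ell\le L$ be the dimension of the span of $\phi(\Omega)$. Choose $z_1,\dots,z_\ell\in\Omega$ to maximize the absolute determinant of $\phi(z_1),\dots,\phi(z_\ell)$ in that span. Use the basis $e_i=\phi(z_i)$ to identify the span with $\mathbb R^\ell$. By Cramer's rule, $\|\phi(x)\|_\infty\le1$ for all $x$.

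Put $T=K+2L$ and $b=(T,\dots,T)\in\mathbb R^\ell$. We claim that $b+v$ is a sum of exactly $n_1$ values of $\phi$ whenever $\|v\|_\infty\le K$. This is trivial if $\ell=0$. Otherwise, define on $[0,2T]^\ell$
$$\Gamma(u)=\sum_{i=1}^\ell\Big(\lfloor u_i\rfloor e_i+\phi\big((u_i-\lfloor u_i\rfloor)z_i\big)\Big).$$
This map is continuous, because $\phi(0)=0$ and $\phi(z_i)=e_i$. It satisfies $\|\Gamma(u)-u\|_\infty\le2L$. Hence $u\mapsto b+v-(\Gamma(u)-u)$ maps $[0,2T]^\ell$ into itself, and Brouwer's theorem gives $u$ with $\Gamma(u)=b+v$. The vector $\Gamma(u)$ is a sum of $\sum_i\lceil u_i\rceil\le2TL=n_1$ values of $\phi$. Padding with $\phi(0)$ proves the claim.

Now set $n'=n-n_1+K\le n$ and $\tilde\phi=(b+n'\phi)/n$. Let $\mu$ be a probability measure on at most $K$ points. Rounding down each atom of $n'\mu$ loses mass at most $K$. So there is an integer-valued measure $0\le\iota\le n'\mu$ of mass exactly $n'-K=n-n_1$.

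The remainder $\tau=n'\mu-\iota$ is nonnegative and has mass $K$, so $\|\tau(\phi)\|_\infty\le K$. Let $h$ consist of the points of $\iota$, with multiplicity, and of $n_1$ points whose features sum to $b+\tau(\phi)$. Then
$$n\mu_h(\phi)=b+n'\mu(\phi)=n\mu(\tilde\phi).$$
Both $\mu_h$ and $\mu$ dominate $\iota/n$, which has mass $1-n_1/n$. Hence $\|\mu_h-\mu\|\le2n_1/n$. ∎

### A.3 Proof of Lemma 2

We work with constant-coefficient differential operators acting on polynomials of degree at most $k$. These operators commute, and any product of $k+1$ operators without constant term vanishes. The exponentials, logarithms and inverse below are therefore finite sums and obey the usual identities.

Let $\partial_x$ be the derivative along $\Phi(x)/n$, so that $e^{\partial_x}$ is translation by that vector. Put
$$\mathcal M=\int_\Omega e^{\partial_x}dx,\qquad u(x)=\mathcal M^{-1}e^{\partial_x}-1.$$
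Then $u(x)$ has no constant term, and $\int u(x)\,dx=0$. For an operator $\mathcal D$, define
$$\Lambda(\mathcal D)=(\mathcal D\mathcal M^np)(0)=\mathbb E\,(\mathcal Dp)(\mu_h(\Phi)).$$
Let $H_m(x_1,\dots,x_m)=\Lambda(u(x_1)\cdots u(x_m))$. This function is symmetric, has mean zero in each variable, and vanishes for $m>k$. Moreover,
$$H(h)=\Lambda\Big(\prod_{i=1}^n(1+u(h_i))\Big)=\sum_{I\subset[n]}H_{|I|}(h_I).$$
The summands are orthogonal, so for $m\le k$,
$$\|H_m\|_2\le\binom nm^{-1/2}\|H\|_2\lesssim n^{-m/2}\|H\|_2.\tag{4}$$

Define
$$S(x_1,\dots,x_j)=\Lambda\Big(\prod_{i=1}^j\log(1+u(x_i))\Big).$$
Since $\log(1+u(x))=\partial_x-\log\mathcal M$, we have $\square S(x;x')=\Lambda\big(\prod_i(\partial_{x_i}-\partial_{x_i'})\big)$. This is (1).

Expanding the logarithms writes $S$ as $H_j$ plus a bounded number of terms
$$c\,H_m(x_1,\dots,x_j,x_{i_1},\dots,x_{i_{m-j}}),\qquad|c|\le1,\quad j<m\le k,\quad i_l\in[j].\tag{5}$$
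To bound them, let $\mathcal U\subset C(\Omega)$ be the space of polynomials of degree at most $k-2$ in $\Phi$. Its dimension is at most $J$.

The part of $u(x)$ of differential order $l$ has coefficients of degree at most $l$ in $\Phi(x)$. In $H_m$, each factor contributes order at least $1$, and the total order is at most $k$. Each factor thus contributes order at most $k-m+1$. It follows that $H_m\in\mathcal U^{\otimes m}$ for $m\ge3$.

Let $(e_a)$ be an orthonormal basis of $\mathcal U$ in $L^2(\Omega)$, and let
$$\Omega_0=\Big\{x:\sum_ae_a(x)^2\le J/\delta\Big\}.$$
By Markov's inequality, $\Omega_0$ has measure at least $1-\delta$. For $m>j$, $x\in\Omega^j$ and $z\in\Omega_0^{m-j}$, Cauchy–Schwarz in the product basis gives
$$H_m(x,z)^2\le(J/\delta)^{m-j}\int_{\Omega^{m-j}}H_m(x,z')^2\,dz'.$$
Take $z=(x_{i_1},\dots,x_{i_{m-j}})$, integrate over $x\in\Omega_0^j$, and use (4). The norm of (5) in $L^2(\Omega_0^j)$ is then
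$$\lesssim\big(J/(\delta n)\big)^{(m-j)/2}n^{-j/2}\|H\|_2.$$
Adding these bounds to the bound (4) for $H_j$ proves (2). ∎

### A.4 Upper bounds in Theorem 1

**Lemma 4.** *Let $2\le j\le k$ and $u\in\mathcal B^s_j$, and let $m,R'$ be positive integers. There are spaces $U_r\subset C(\Omega)$ of dimension at most $jm$, and kernels $g_r\in U_r^{\otimes j}$, such that*
$$\Big\|u-\sum_{r=1}^{R'}g_r\Big\|_\infty\lesssim\big(m(R')^{1/j}+(mR')^{1/(j-1)}\big)^{-s/d}.$$

*Proof.* By Theorem 3, it suffices to write every element of $V_N^{\otimes j}$ as such a sum for each of the following two values of $N$.

First let $N=m\lfloor(R')^{1/j}\rfloor$. Divide a basis of $V_N$ into $\lfloor(R')^{1/j}\rfloor$ groups of size at most $m$. A tensor splits into at most $R'$ blocks, one for each $j$-tuple of groups. Each block involves at most $jm$ basis functions.

Next let $N=\lfloor(mR')^{1/(j-1)}\rfloor$. Expanding in the first $j-1$ variables writes a tensor as a sum of at most $N^{j-1}\le mR'$ products of $j$ functions. Put at most $m$ products in each $g_r$. ∎

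**Part (a).** Apply Lemma 4 to $f$ with $j=k$, $m=\lfloor M/k\rfloor$ and $R'=R$. Each $\bar g_r$ is a form of degree $k$ in at most $M$ pooled features. Also $|\bar f-\sum_r\bar g_r|\le\|f-\sum_rg_r\|_\infty$ on every input.

**Part (c).** A channel can output any single pooled feature, since
$$\mu_h(v)=\mu_h(v)\,\mu_h(1)^{k-1}.\tag{6}$$
Let the channels output a pooled basis of $V_R$. By Theorem 3, a polynomial read-out then has error $\lesssim R^{-s/d}$. Use the better of this network and the one from (a).

The simplified form of the rate follows from $N_2\asymp MR$ when $k=2$, and from $(MR)^{1/(k-1)}\le M+R$ when $k\ge3$.

**Part (b).** Symmetrizing $f$ preserves both $\bar f$ and membership in $\mathcal B^s_k$, so assume $f$ is symmetric. Let $\nu$ be Lebesgue measure on $\Omega$, and let $\Delta=\mu_h-\nu$. Let $f_j\in\mathcal B^s_j$ be the integral of $f$ over its last $k-j$ variables. Then
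$$\bar f(h)=\sum_{j=0}^k\binom kj\Delta^{\otimes j}(f_j).\tag{7}$$

For continuous $u$ on $\Omega^j$, we have
$$\|\Delta^{\otimes j}(u)\|_2\lesssim n^{-j/2}\|u\|_\infty.\tag{8}$$
To see this, substitute $\Delta=\frac1n\sum_i(\delta_{h_i}-\nu)$ and expand the square as $n^{-2j}$ times a sum over $2j$ indices. A term has mean zero if some index occurs exactly once. There are $\lesssim n^j$ other terms, each at most $4^j\|u\|_\infty^2$.

The terms $j=0,1$ of (7) sum to $\mu_h(f_0+k(f_1-f_0))$. By (6), this first piece lies in $\mathcal T^{\rm lin}_{k,1}$.

For each $j\ge2$, replace $f_j$ by the sum $\sum_rg_r$ of Lemma 4. Then $\Delta^{\otimes j}(g_r)$ is a form of degree $j$ in at most $jm$ pooled centred features $v-\nu(v)$. If $j<k$, multiply it by $\mu_h(1)^{k-j}$, which uses one more feature. The $j$th piece thus lies in $\mathcal T^{\rm lin}_{km,R'}$.

There are $k$ pieces in all, and we combine them as follows.

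- If $M\ge k^2$, take $m=\lfloor M/k^2\rfloor$ and $R'=R$. Add the pieces within each channel, using separate features.
- If $M<k^2$ and $R\ge k$, take $m=1$ and $R'=\lfloor R/k\rfloor$. Use separate channels.
- Otherwise every $N_j\lesssim1$, and we keep only the first piece.

In each case, (8) bounds the error in the $j$th term by a constant times $n^{-j/2}N_j^{-s/d}$. None of the constructions in this subsection depends on $n$. ∎

### A.5 Lower bounds in Theorem 1

**Test kernels.** Given $N$, divide $\Omega$ into $\lceil(kN)^{1/d}\rceil^d$ congruent cubes. Label $kN$ of them by pairs $(i,a)\in[k]\times[N]$. In cube $(i,a)$, place a rescaled copy $\psi_{i,a}$ of a fixed smooth bump with values in $[0,1]$. It equals $1$ on the concentric cube $Q_{i,a}$ of half the side length. It vanishes outside the concentric cube of three quarters the side length.

Let $Q_0$ be the set where all the bumps vanish. It contains $0$ and has measure at least $1/4$. For each $i$, the union $\bigcup_aQ_{i,a}$ has measure at least $4^{-d}/k$.

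For $2\le j\le k$ and $\xi\in[0,1]^{[N]^j}$, put
$$f_\xi(z_1,\dots,z_k)=\sum_{a\in[N]^j}\xi_a\prod_{i=1}^j\psi_{i,a_i}(z_i),$$
so that
$$\bar f_\xi(\mu)=\sum_{a\in[N]^j}\xi_a\prod_{i=1}^j\mu(\psi_{i,a_i}).$$
The summands of $f_\xi$ have disjoint supports. Hence $0\le f_\xi\le1$, and its derivatives of order $l\le s_0+1$ are $\lesssim N^{l/d}$. Interpolating between the last two orders gives
$$cN^{-s/d}f_\xi\in\mathcal B^s_k\tag{9}$$
for some $c=c(k,d,s)>0$. Both network classes are closed under scalar multiplication, so it suffices to bound the error for $f_\xi$ and then rescale.

**Part (c).** Take $j=k$, $N=\lceil(2k+6)(R+N_k)\rceil$ and $Y=[N]^{k-1}$. Fix points $x_{i,a}\in Q_{i,a}$. For $y\in Y$ and $t\in[0,1]^N$, define the probability measure
$$\mu_{y,t}=\frac1k\sum_{i=1}^{k-1}\delta_{x_{i,y_i}}+\frac1{kN}\sum_{a=1}^N\big(t_a\delta_{x_{k,a}}+(1-t_a)\delta_0\big).$$
It has at most $K=N+k$ atoms. Writing $\xi_y=(\xi_{(y,a)})_{a\in[N]}$, we have
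$$\bar f_\xi(\mu_{y,t})=k^{-k}\langle\xi_y,t\rangle/N.\tag{10}$$

Let $\theta$ list the coefficients of $R$ forms $p_r$, together with the values of $R$ maps $\tilde\phi^r:\Omega\to\mathbb R^M$ at the $kN+1$ points $x_{i,a}$ and $0$. Then
$$\Psi_y(\theta,t)=\big(p_r(\mu_{y,t}(\tilde\phi^r))\big)_{r\in[R]}$$
is a polynomial map of degree at most $2k+1$ in $(\theta,t)$. The number $P$ of parameters satisfies
$$P+R|Y|\le RM^k+(k+1)MRN+RN^{k-1}\le\frac{k+3}{2k+6}N^k=\tfrac12N|Y|.$$
Let $\xi$ and $\varepsilon=\varepsilon(k)$ be given by Theorem 2.

Put $L=MR$ and $n_1=2L(K+2L)$. Since $R+N_k\le3MR$, we can choose $C_k$ so that $n\ge C_k(MR)^2$ implies $n\ge8k^{k+1}n_1/\varepsilon$.

Now consider any encoder $G$. Apply Lemma 1 to its $L$ scalar features to obtain $\tilde\phi=(\tilde\phi^1,\dots,\tilde\phi^R)$. Let $\theta$ consist of the values of $\tilde\phi$ and the coefficients of the forms of $G$. Theorem 2 supplies $y,t,t'$ for this $\theta$. Lemma 1 then supplies inputs $h,h'\in\Omega^n$ for $\mu_{y,t}$ and $\mu_{y,t'}$, and
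$$G(h)=\Psi_y(\theta,t)=\Psi_y(\theta,t')=G(h').$$
For probability measures, $|\bar f_\xi(\mu)-\bar f_\xi(\mu')|\le k\|\mu-\mu'\|$. So (10) gives
$$\bar f_\xi(h)-\bar f_\xi(h')\ge k^{-k}\varepsilon-4kn_1/n\ge\tfrac12k^{-k}\varepsilon.$$
Every read-out therefore errs by at least $k^{-k}\varepsilon/4$ on $h$ or on $h'$. By (9), $E^{\rm any}_\infty\gtrsim(R+N_k)^{-s/d}$.

**A hard tensor for linear read-outs.** Fix $2\le j\le k$, and now take $N=\lceil(2k+6)N_j\rceil$. Consider the tensors
$$\zeta_a=\sum_{r=1}^RB_r[w^r_{1,a_1},\dots,w^r_{j,a_j}],\qquad a\in[N]^j,\tag{11}$$
where the $B_r$ are $j$-linear forms on $\mathbb R^M$ and the $w^r_{i,a}$ lie in $\mathbb R^M$. They are the values of a polynomial map of degree at most $k+1$ in $RM^j+jRMN\le N^j/2$ variables. Lemma 3 gives $q=q(k)$ and $\xi\in[0,1]^{[N]^j}$ such that every tensor (11) satisfies
$$|\xi_a-\zeta_a|\ge\frac1{2q}\quad\text{for more than }N^j/8\text{ indices }a.\tag{12}$$

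Let $g\in\mathcal T^{\rm lin}_{M,R}$ and $H=\bar f_\xi-g$. Let $\Phi$ list all the bumps and all the features of $g$. It has $L=kN+MR\lesssim MR$ coordinates. We have $H(h)=p(\mu_h(\Phi))$, where $p$ is the degree-$j$ polynomial defining $\bar f_\xi$ minus $\sum_rp_r$.

Let $B$ be $\nabla^jp$ at a point, or an average of such forms. For any points $x_{i,a}\in Q_{i,a}$ and $x_i'\in Q_0$, there is a tensor $\zeta$ of the form (11) such that, for all $a\in[N]^j$,
$$B\big[\Phi(x_{1,a_1})-\Phi(x_1'),\dots,\Phi(x_{j,a_j})-\Phi(x_j')\big]=\xi_a-\zeta_a.\tag{13}$$
Indeed, the bump coordinates of the $i$th argument form the unit vector with index $(i,a_i)$, so the target contributes $\xi_a$. Channel $r$ contributes the $r$th term of (11), with $w^r_{i,a}=\phi^r(x_{i,a})-\phi^r(x_i')$ and $B_r$ the corresponding average of $\nabla^jp_r$.

**Part (a).** Take $j=k$ and $x_i'=0$, and let $b=\lfloor n/k\rfloor\ge n/(2k)$. For $a\in[N]^k$, consider the $2^k$ inputs with $k$ blocks of $b$ equal entries. Block $i$ sits at either $x_{i,a_i}$ or $0$, and all remaining entries are $0$.

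Since $\deg p\le k$, the form $\nabla^kp$ is constant. By (13), the alternating sum of $H$ over these inputs equals $(b/n)^k(\xi_a-\zeta_a)$. By (12),
$$\sup|H|\ge(4k)^{-k}/(2q).$$
Rescaling by (9) gives $E^{\rm lin}_\infty\gtrsim N_k^{-s/d}$.

**Part (b).** Suppose that $j=k$ or that $n\ge(MR)^{k-2}$. Put $\sigma=4^dk$, and apply Lemma 2 with $\delta=1/(32k\sigma)$. Under either assumption, (2) gives
$$\|S\|_{L^2(\Omega_0^j)}\lesssim n^{-j/2}\|H\|_2.$$

Choose all the points $x_{i,a}\in Q_{i,a}$ and $x_i'\in Q_0$, and an index $a\in[N]^j$, independently and uniformly. The $2j$ points $X_i=x_{i,a_i}$ and $x_i'$ are then independent, with densities at most $\sigma$. They all lie in $\Omega_0$ except with probability at most $2k\sigma\delta=1/16$.

Condition on the points chosen in the cubes and in $Q_0$. By (1), (12) and (13), we have $|\square S(X;x')|\ge n^{-j}/(2q)$ with probability greater than $1/8$ over $a$. Hence, with probability at least $1/16$, this inequality holds and all $2j$ points lie in $\Omega_0$.

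Minkowski's inequality over the $2^j$ terms of $\square S$ now gives
$$\frac{n^{-j}}{8q}\le2^j\sigma^{j/2}\|S\|_{L^2(\Omega_0^j)}\lesssim n^{-j/2}\|H\|_2.$$
Thus $\|H\|_2\gtrsim n^{-j/2}$, and (9) yields $E^{\rm lin}_2\gtrsim n^{-j/2}N_j^{-s/d}$.

For $j=k$ this holds for every $n\ge k$. When $n\ge(MR)^{k-2}$ it holds for every $j$, and the largest of the $k-1$ bounds is comparable to their sum. This completes the proof of Theorem 1. ∎

### A.6 Proof of Proposition 1

(i) Dym and Gortler (2022) show that there is a continuous $\phi:\mathbb R^d\to\mathbb R^{2nd+1}$ such that $\sum_i\phi(h_i)$ determines $h$ up to order. By (6), an encoder with $2nd+1$ channels can output $\mu_h(\phi)$. Every invariant function of $h$ is a function of this output.

(ii) We use the positional encoding of Zaheer et al. (2017). Choose finitely many disjoint small closed cubes $C_1,C_2,\dots$ that cover all but a small measure of $\Omega$. Choose a continuous $\phi$ equal to $(n+1)^a$ on $C_a$, and output $\mu_h(\phi)$ by (6).

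When every $h_i$ lies in one of the cubes, this output determines the number of entries in each cube. It therefore determines $\bar f(h)$ up to the oscillation of $f$ on a product of cubes. Let $\rho$ return such a value on these finitely many outputs, and keep $|\rho|\le1$ everywhere. The $L^2$ error tends to zero with the side length and the uncovered measure.

(iii) For a partition $\pi$ of $[k]$, let $\nu_\pi$ be the law of $(h_{i_1},\dots,h_{i_k})$ when the indices coincide according to $\pi$. These measures are mutually singular, so the hypothesis says that $f\in L^2(\sum_\pi\nu_\pi)$. Polynomials are dense in this space.

If $g$ is a polynomial, then $\bar g\in\mathcal T^{\rm lin}_{M,1}$ for all large $M$. Minkowski's inequality gives
$$\|\bar f-\bar g\|_{L^2(\Omega^n)}\le\max_\pi\|f-g\|_{L^2(\nu_\pi)}$$
for every $n$, which proves the claim. ∎
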